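# Convexity of Entrywise Core Penalties for Low-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor recovery can be regularized by applying a scalar penalty to every entry of the t-SVD core, as in the nuclear log-sum penalty of Henneberger and Qin. For matrices, every even convex penalty gives a convex regularizer. We ask when this remains true for tensors. Consider real third-order tensors with $N\ge2$ frontal slices, each of size at least $2\times2$. For even $N$, the regularizer is convex exactly when the penalty is of class $C^{N/2}$ and its derivatives of orders $0,\dots,N/2$ are nondecreasing and convex on $[0,\infty)$. For every $N$, the $\ell_p$ norm of the core is a norm exactly when $p$ is an even integer or $p\ge p_c$, where $p_c=N-1$ for odd $N$ and $p_c=N/2+1$ for even $N$. The main tool is an extension of the Micchelli–Willoughby theorem to commuting matrices. For tensors of any order, we also determine when entrywise thresholding of the core is a proximity operator, and we exhibit tensors of tubal rank one that log-sum thresholding cannot approach.

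## 1 Introduction

The t-SVD [1, 2] factors a tensor into two orthogonal tensors and an f-diagonal core, and it underlies many models for low-rank recovery. Regularized Kaczmarz algorithms [3] solve such models using one horizontal slice at a time. They rely on a strongly convex objective and on a proximity operator that is cheap to evaluate.

Henneberger and Qin [4] proposed to apply the log-sum penalty to the entries of the core itself, in the original domain. They showed that the scalar function $\lambda\log(1+|t|/\varepsilon)+t^2/2$ is strongly convex for $\lambda<\varepsilon^2$, and their algorithm LSPK-L thresholds the core entry by entry. Their later work [5] uses the $\ell_1$ norm of the core. For matrices, convexity always passes from the singular values to the matrix [6]. This suggests a question: *which scalar penalties remain convex when they are applied to the entries of the core?*

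The diagonal tubes of a core are positive definite functions, so the question is related to entrywise positivity preservers. Schoenberg and Rudin [7, 8] classified the preservers that work in all dimensions. In a fixed dimension $N$, the power $|t|^\beta$, $\beta>0$, preserves real positive semidefinite matrices exactly when $\beta$ is an even integer or $\beta\ge N-2$ [9–12]. Bouthat and Guillot [13] recently characterized the smooth preservers of matrices with positive entries. On the Fourier side, Micchelli and Willoughby [14] showed that a smooth function preserves doubly nonnegative $n\times n$ matrices under the functional calculus exactly when its derivatives of orders $0,\dots,n-1$ are nonnegative; see also [15].

These results do not settle the question. Cores involve only circulant matrices, for which the general thresholds are too large. Cores also have entries of both signs, and the derivatives of an even penalty change sign at the origin. As far as we know, the convexity of core penalties has not been studied before.

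Our contributions are the following.

1. We classify all convex core penalties for even tube length, with no regularity assumption.
2. For every tube length, we find all $p$ for which the $\ell_p$ norm of the core is a norm. Both results cover third-order tensors and high-order tensors with pairwise coprime $n_3,\dots,n_m$.
3. We prove a positivity formula for functions of commuting nonnegative matrices.
4. For tensors of any order, we derive consequences for the nuclear log-sum model, its proximity operator and LSPK-L.

Section 2 collects notation and a convexity criterion. Section 3 states and proves the main theorems. Section 4 treats the log-sum model, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

All tensors lie in $\mathbb R^{n_1\times\cdots\times n_m}$ with $m\ge3$. The transform $L$ is the Fourier transform along modes $3,\dots,m$, and $*$ is the associated t-product. We write

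$$G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_m},\qquad N=|G|\ge2,\qquad r=\min\{n_1,n_2\}.$$

Scalar functions act on vectors entrywise.

**Definition 2.1.**

- A **tube** is a function $s:G\to\mathbb R$. For $\xi\in G$, let $c_\xi(x)=\cos(2\pi\sum_j\xi_jx_j/n_j)$. An even tube has Fourier transform $\hat s(\xi)=\langle s,c_\xi\rangle$.
- The cone $\mathbb P$ of **positive definite tubes** consists of the even tubes with $\hat s\ge0$. It is generated by the $c_\xi$ and is closed under entrywise products. A function $f$ **preserves** $\mathbb P$ if $f(s)\in\mathbb P$ for all $s\in\mathbb P$.
- The **core** $\mathbf s(\mathcal X)=(s_1,\dots,s_r)$ consists of the even tubes for which $\hat s_i(\xi)$ is the $i$th largest singular value of the Fourier slice $\mathcal X_L(:,:,\xi)$. The **t-SVD** is $\mathcal X=\mathcal U*\operatorname{diag}(\mathbf s(\mathcal X))*\mathcal V^*$ with $\mathcal U,\mathcal V$ orthogonal.
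- The set of all cores is the cone (see [16])
$$\mathbb K=\{(s_1,\dots,s_r): s_i-s_{i+1}\in\mathbb P\text{ for all }i\},\qquad s_{r+1}=0.$$
- The **core penalty** of an even function $h:\mathbb R\to\mathbb R$ is
$$\Phi_h(\mathcal X)=\sum_{i=1}^r\sum_{x\in G}h(s_i(x)).$$

The low-rank objective of [4] is $\Phi_h$ with $h(t)=\lambda\log(1+|t|/\varepsilon)+t^2/2$.

For orthogonal $\mathcal U,\mathcal V$, the map $\mathbf y\mapsto\mathcal U*\operatorname{diag}(\mathbf y)*\mathcal V^*$ preserves inner products of $r$-tuples of even tubes. The Fourier slices of the image have singular values $|\hat y_i(\xi)|$, so the image has core $\mathbf y$ whenever $\mathbf y\in\mathbb K$. Von Neumann's trace inequality, applied to each Fourier slice, gives

$$\langle\mathcal X,\mathcal Z\rangle\le\langle\mathbf s(\mathcal X),\mathbf s(\mathcal Z)\rangle.\tag{1}$$

The next lemma is a gradient form of Lewis's convexity principle for invariant functions [6].

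**Lemma 2.2.** *Let $h$ be even.*

*(a) If $\Phi_h$ is convex, then $h$ is convex, and $h'(\mathbf s)\in\mathbb K$ for every $\mathbf s\in\mathbb K$ at whose entries $h$ is differentiable.*

*(b) If $h$ is convex and differentiable and $h'(\mathbb K)\subset\mathbb K$, then $\Phi_h$ is convex. The inclusion holds if $r=1$ and $h'$ preserves $\mathbb P$. For any $r$, it holds if $h\in C^2$ and $h''$ preserves $\mathbb P$.*

*Proof.* (a) If the only nonzero entry of $\mathcal X$ is $t$, then $\Phi_h(\mathcal X)=h(t)+(rN-1)h(0)$. Hence $h$ is convex.

The function $H(\mathbf y)=\Phi_h(\operatorname{diag}\mathbf y)$ is convex on tuples of even tubes. The cone $\mathbb K$ is defined by inequalities $\langle\mathbf y,\mathbf a\rangle\ge0$, where $\mathbf a$ has $c_\xi$ in place $i$ and, if $i<r$, has $-c_\xi$ in place $i+1$. The reflection $R$ in $\mathbf a^\perp$ swaps $\hat y_i(\pm\xi)$ with $\hat y_{i+1}(\pm\xi)$, or changes the sign of $\hat y_r(\pm\xi)$. It therefore preserves $H$.

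Suppose $\mathbf s$ is interior to $\mathbb K$ and $h$ is differentiable at its entries. Then $\nabla H(\mathbf s)=h'(\mathbf s)$, and

$$0=H(R\mathbf s)-H(\mathbf s)\ge-\frac{2\langle\mathbf s,\mathbf a\rangle}{\|\mathbf a\|^2}\langle h'(\mathbf s),\mathbf a\rangle .$$

Thus $h'(\mathbf s)\in\mathbb K$. The derivative $h'$ exists outside a countable set and is continuous on the set where it exists. The claim for boundary points follows by approximation.

(b) Let $\mathcal X_0=\mathcal U*\operatorname{diag}(\mathbf s)*\mathcal V^*$ be a t-SVD, and let $\mathcal Z=\mathcal U*\operatorname{diag}(h'(\mathbf s))*\mathcal V^*$. Convexity of $h$ and (1) give

$$\Phi_h(\mathcal X)-\Phi_h(\mathcal X_0)\ge\langle h'(\mathbf s),\mathbf s(\mathcal X)-\mathbf s\rangle\ge\langle\mathcal Z,\mathcal X-\mathcal X_0\rangle .$$

So $\Phi_h$ has a subgradient everywhere and is convex. For $r=1$ we have $\mathbb K=\mathbb P$. The last claim follows from $h'(0)=0$ and

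$$h'(s_i)-h'(s_{i+1})=(s_i-s_{i+1})\int_0^1h''\big(\theta s_i+(1-\theta)s_{i+1}\big)\,d\theta.\qquad\square$$

## 3 Convex Core Penalties

The main theorems assume that $G$ is cyclic, which means that $m=3$ or that $n_3,\dots,n_m$ are pairwise coprime. After relabeling the slices, we may then take $G=\mathbb Z_N$.

### 3.1 General penalties

**Theorem 3.1.** *Let $G$ be cyclic of even order $N$. Put $d=N/2$ if $r\ge2$, and $d=N/2-1$ if $r=1$. For an even function $h:\mathbb R\to\mathbb R$, the penalty $\Phi_h$ is convex if and only if $h\in C^d(\mathbb R)$ and $h,h',\dots,h^{(d)}$ are nondecreasing and convex on $[0,\infty)$.*

### 3.2 Power penalties

**Theorem 3.2.** *Let $G$ be cyclic and $1\le p<\infty$. The map $\mathcal X\mapsto\|\mathbf s(\mathcal X)\|_p$ is a norm if and only if $p$ is an even integer or $p\ge p_c$, where*

$$p_c=\begin{cases}N-1,&N\text{ odd},\\ N/2+1,&N\text{ even and }r\ge2,\\ N/2,&N\text{ even and }r=1.\end{cases}$$

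**Remark 3.3.** Combined with Lemma 2.2, the results of [9–12] give the sufficient condition $p\ge N$ for $r\ge2$. Theorem 3.2 improves it for every $N\ge3$, and asymptotically by a factor of two for even $N$.

### 3.3 Positivity analysis

We first extend the sufficiency part of the Micchelli–Willoughby theorem to two commuting matrices. The same proof works for any number of them. It starts from the classical path expansion of a resolvent [17, Chapter 4].

Let $A_1,A_2$ be commuting real symmetric $n\times n$ matrices. Let $Q$ be an orthogonal matrix of common eigenvectors, with joint eigenvalues $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^2$. Set $F(A_1,A_2)=Q\operatorname{diag}(F(\mathbf z_i))Q^T$. A *path of length $k$* is a sequence $\gamma=(\gamma_0,\dots,\gamma_k)$ of distinct indices. We attach to it the differential operator

$$D_\gamma=\prod_{l=1}^k\big(A_1(\gamma_{l-1},\gamma_l)\,\partial_1+A_2(\gamma_{l-1},\gamma_l)\,\partial_2\big).$$

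**Lemma 3.4.** *If $F$ is smooth on a closed rectangle containing the $\mathbf z_i$, then*

$$F(A_1,A_2)_{\alpha\beta}=\sum_{k=0}^{n-1}\sum_\gamma\sum_{|I|=k+1}(\det Q_{\gamma,I})^2\int_{\Delta_I}(D_\gamma F)\Big(\sum_{i\in I}\theta_i\mathbf z_i\Big)\,d\theta.\tag{2}$$

*Here $\gamma$ runs over the paths of length $k$ from $\alpha$ to $\beta$, and $\Delta_I$ is the simplex of probability vectors on $I\subset\{1,\dots,n\}$, with uniform measure of mass $1/k!$.*

*Proof.* Let $A=t_1A_1+t_2A_2$, with eigenvalues $a_i=\langle\mathbf t,\mathbf z_i\rangle$. For large $|\zeta|$, let $R=(\zeta-A)^{-1}$, and let $R'$ be the resolvent of $A$ with row and column $\alpha$ deleted. Block inversion gives

$$R_{\alpha\alpha}=\frac{\det(\zeta-A)_{\alpha^c,\alpha^c}}{\det(\zeta-A)},\qquad R_{\alpha\beta}=R_{\alpha\alpha}\sum_{\alpha'\ne\alpha}A_{\alpha\alpha'}R'_{\alpha'\beta}\quad(\beta\ne\alpha).$$

Write $A(\gamma)=\prod_lA_{\gamma_{l-1}\gamma_l}$. Iterating these identities and then using Jacobi's complementary minor formula, we get

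$$R_{\alpha\beta}=\sum_\gamma A(\gamma)\frac{\det(\zeta-A)_{\gamma^c,\gamma^c}}{\det(\zeta-A)}=\sum_\gamma A(\gamma)\det R_{\gamma,\gamma}.$$

By the Cauchy–Binet formula,

$$\det R_{\gamma,\gamma}=\sum_{|I|=k+1}(\det Q_{\gamma,I})^2\prod_{i\in I}(\zeta-a_i)^{-1}.$$

The weights $(\det Q_{\gamma,I})^2$ do not depend on $\mathbf t$.

Multiply by $e^\zeta/(2\pi\mathrm i)$ and integrate over a large circle. By the Hermite–Genocchi formula, the last product becomes $\int_{\Delta_I}\exp(\sum_i\theta_ia_i)\,d\theta$. For $F(\mathbf z)=e^{\langle\mathbf t,\mathbf z\rangle}$ we have $D_\gamma F=A(\gamma)F$, so (2) holds for these $F$. Differentiating at $\mathbf t=0$ gives (2) for polynomials. The general case follows because the Bernstein polynomials of $F$ converge uniformly together with their derivatives. $\square$

**Corollary 3.5.** *Let $W$ be an $n$-dimensional space spanned by some of the $c_\xi$. Let $w_1,w_2\in\mathbb P$ be nonnegative tubes with $w_jW\subset W$. Suppose $F$ is smooth on $[0,\infty)^2$ and its partial derivatives of orders $0,\dots,n-1$ are nonnegative. Then $wF(w_1,w_2)\in\mathbb P$ for every $w\in W\cap\mathbb P$.*

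*Proof.* Let $A_j$ be the matrix of multiplication by $w_j$ in the orthonormal cosine basis of $W$. These matrices commute and are symmetric. They are entrywise nonnegative because $w_jc_\xi\in\mathbb P$.

On the support of a common eigenvector, $(w_1(x),w_2(x))$ equals the joint eigenvalue. Hence the joint eigenvalues lie in $[0,\infty)^2$, and $F(A_1,A_2)$ is multiplication by $F(w_1,w_2)$. This matrix is entrywise nonnegative by (2). $\square$

To handle tubes of both signs, we split a tube into its even and odd frequencies and apply Corollary 3.5 to the squares of the two parts.

**Proposition 3.6.** *Let $G=\mathbb Z_{2M}$, and let $f\in C^\infty(\mathbb R)$ be even or odd. If $f,f',\dots,f^{(M)}$ are nonnegative on $[0,\infty)$, then $f$ preserves $\mathbb P$.*

*Proof.* **Step 1: averaging operators.** Let $\omega_0=\frac12(\delta_{-1}+\delta_1)$. For $k\ge1$, let $\omega_k$ be the probability measure on $[-1,1]$ with density proportional to $(1-\tau^2)^{k-1}$. For smooth $g$ and $a,b\ge0$, define

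$$T_{kl}g(a,b)=\iint g(\tau\sqrt a+\tau'\sqrt b)\,d\omega_k(\tau)\,d\omega_l(\tau').$$

The identity $\int\tau g\,d\omega_k=\frac1{2k+1}\int g'\,d\omega_{k+1}$ is immediate for $k=0$ and follows by integration by parts for $k\ge1$. It gives

$$\partial_aT_{kl}g=\frac{T_{k+1,l}\,g''}{4k+2},\qquad \partial_bT_{kl}g=\frac{T_{k,l+1}\,g''}{4l+2}.\tag{3}$$

In particular, $T_{kl}g$ is smooth on the closed quadrant. Apply $g(u)=\int g(\tau u)\,d\omega_0+u\int g'(\tau u)\,d\omega_1$ in each of two variables. For real $u,v$ this yields

$$f(u+v)=T_{00}f+v\,T_{01}f'+uv\,T_{11}f''+u\,T_{10}f',\tag{4}$$

where the four functions are evaluated at $(u^2,v^2)$.

**Step 2: signs.** We claim that

$$T_{kl}f^{(j)}\ge0\quad\text{if } j\le M,\quad\text{or if } j=M+1\text{ and }k,l\ge1.\tag{5}$$

If $f^{(j)}$ is an odd function, then $T_{kl}f^{(j)}=0$. If it is even and $j\le M$, then it is nonnegative on $\mathbb R$. In the remaining case, $g=f^{(M-1)}$ is even and nondecreasing on $[0,\infty)$. Therefore

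$$T_{11}g''(u^2,v^2)=\frac{g(u+v)-g(u-v)}{2uv}\ge0\qquad(u,v>0).$$

For $k\ge1$, the measure $\omega_k$ is a mixture of uniform measures on symmetric intervals. So for $k,l\ge1$, each value of $T_{kl}g''$ is an average of values of $T_{11}g''$. This proves (5).

**Step 3: splitting the frequencies.** Let $W_0$ and $W_1$ be the spans of the $c_\xi$ with $\xi$ even and odd, respectively. Their dimensions are $K_0+1$ and $K_1+1$, where

$$K_0=\lfloor M/2\rfloor,\qquad K_1=\lfloor(M-1)/2\rfloor.$$

Write $s\in\mathbb P$ as $u+v$ with $u\in W_0\cap\mathbb P$ and $v\in W_1\cap\mathbb P$. Multiplication by $u^2$ or $v^2$ preserves both spaces. We apply Corollary 3.5 to each term of (4), with $(w_1,w_2)=(u^2,v^2)$. By (3), it requires the signs of the following derivatives.

| Term | $w$ | Space | Highest derivative of $f$ |
|---|---|---|---|
| $T_{00}f$ | $1$ | $W_0$ | $2K_0\le M$ |
| $v\,T_{01}f'$ | $v$ | $W_1$ | $2K_1+1\le M$ |
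| $uv\,T_{11}f''$ | $uv$ | $W_1$ | $2K_1+2\le M+1$ |
| $u\,T_{10}f'$, for odd $M$ | $u$ | $W_0$ | $2K_0+1=M$ |

Each row is covered by (5), so these terms lie in $\mathbb P$.

It remains to treat $u\,T_{10}f'$ for even $M$. Since $T_{10}f'(a,0)=T_{11}f'(a,0)$, formula (3) gives

$$u\,T_{10}f'(u^2,v^2)=u\,T_{11}f'(u^2,0)+\frac v2\int_0^1uv\,T_{11}f'''(u^2,\theta v^2)\,d\theta.$$

Apply Corollary 3.5 to the first term on $W_0$, with $w=u$, and to the integrand on $W_1$, with $w=uv$. The highest derivatives are $2K_0+1=M+1$ and $2K_1+3=M+1$. Both indices of $T$ are now positive, so (5) applies. Multiplication by $v$ preserves $\mathbb P$, and hence $f(s)\in\mathbb P$. $\square$

### 3.4 Convexity analysis

The following necessary condition holds for every $G$. Its proof follows the perturbation and mollification method of Horn and Loewner [18]. Put $\kappa=\sum_{j=3}^m\lfloor n_j/2\rfloor$.

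**Lemma 3.7.** *If $\Phi_h$ is convex, then $h^{(k)}\ge0$ on $(0,\infty)$ in the sense of distributions for $1\le k\le\kappa+\min\{r,2\}$.*

*Proof.* Let $w\in\mathbb P$ and $t>0$. For $a\ge a'>0$, the tuple $(a+tw,a'+tw,\dots,a'+tw)$ lies in $\mathbb K$. By Lemma 2.2(a), for all $\xi$ and all $a>0$ at which it is defined,

$$a\mapsto\langle h'(a+tw),c_\xi\rangle\ \text{ is nonnegative, and is nondecreasing if }r\ge2.\tag{6}$$

Let $f_\eta$ be the convolution of $h'$ with a nonnegative mollifier supported in $[-\eta,\eta]$. Then (6) holds for $a>\eta$ with $f_\eta$ in place of $h'$.

Take $w(x)=\sum_j\cos(2\pi x_j/n_j)$. Given $0\le k\le\kappa$, choose $\xi$ with $0\le\xi_j\le n_j/2$ and $\sum_j\xi_j=k$. Then $\langle w^l,c_\xi\rangle$ is zero for $l<k$ and positive for $l=k$. Divide (6) by $t^k$ and let $t\to0$. It follows that $f_\eta^{(k)}$ is nonnegative on $(\eta,\infty)$, and nondecreasing there if $r\ge2$. Now let $\eta\to0$. $\square$

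*Proof of Theorem 3.1.* Write $N=2M$.

**Sufficiency.** On $[0,\infty)$, the convex nondecreasing function $h^{(d)}-h^{(d)}(0)$ is a positive mixture of the functions $(t-b)_+$ with $b\ge0$. Integrating $d$ times and using evenness gives

$$h(t)=h(0)+\sum_{\substack{2\le k\le d\\ k\text{ even}}}\frac{h^{(k)}(0)}{k!}t^k+\int_{[0,\infty)}(|t|-b)_+^{d+1}\,d\mu(b),$$

where $h^{(k)}(0)\ge0$ and $\mu\ge0$. Each truncated power is the pointwise limit of its averages against smooth bumps supported in $(b,b+\eta)$.

Convexity is preserved by positive mixtures and pointwise limits. We may therefore assume that $h$ is smooth and even, with $h',\dots,h^{(d+2)}\ge0$ on $[0,\infty)$. Proposition 3.6 applies to $h'$ if $r=1$ and to $h''$ if $r\ge2$. Lemma 2.2(b) then shows that $\Phi_h$ is convex.

**Necessity.** By Lemma 3.7, $h',\dots,h^{(d+2)}\ge0$ on $(0,\infty)$ as distributions. Hence $h,\dots,h^{(d)}$ are nondecreasing convex functions there. They are bounded below, so they extend continuously to $0$. To obtain $h\in C^d(\mathbb R)$, it remains to show that $h^{(j)}(0+)=0$ for every odd $j\le d$.

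Suppose not, and take the least such $j$. Taylor's formula gives a constant $C>0$ with

$$h'(t)=\Pi(t)+C\operatorname{sign}(t)\,t^{j-1}+o(|t|^{j-1}),$$

where $\Pi$ is a polynomial of degree at most $j-2\le M-2$, and $\Pi=0$ if $j=1$.

Let $k\in\{M-1,M\}$, and let $a>\max\{0,\cos(\pi/M)\}$ with $a\ne1$. The tube $a+c_1$ is positive except possibly at $x=M$, where it equals $a-1$. The polynomial $\Pi$ contributes nothing at frequency $k$. Thus, as $t\downarrow0$ outside a countable set,

$$\frac{\langle h'(ta+tc_1),c_k\rangle}{C\,t^{j-1}}\longrightarrow q(a)=\langle(a+c_1)^{j-1},c_k\rangle-2(-1)^k(1-a)^{j-1}\mathbf 1_{\{a<1\}}.$$

The first term is independent of $a$, because $j-1\le k$. If $r=1$, then $j-1<k$ and this term vanishes. Choosing $k$ even then gives $q(a)<0$ for $a<1$. If $r\ge2$, choosing $k$ odd gives $q(a)>q(2)$ for $a<1$. Both conclusions contradict (6). $\square$

*Proof of Theorem 3.2.* The map is absolutely homogeneous and vanishes only at zero. It is therefore a norm exactly when $\Phi_h$ is convex for $h(t)=|t|^p$. If $p$ is an even integer, then $h''$ preserves $\mathbb P$, and Lemma 2.2(b) applies. Assume from now on that $p$ is not an even integer.

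Let $N$ be even. Then $h\in C^d(\mathbb R)$ requires $p>d$, and in that case $h^{(d)}$ is a positive multiple of $t^{p-d}$ on $[0,\infty)$. The conditions of Theorem 3.1 thus hold exactly when $p\ge d+1$.

Let $N=2K+1$ and $p\ge N-1$. For $\eta>0$, the function $F(a,b)=(a+\eta)^{p/2-1}$ has nonnegative derivatives up to order $K$. Apply Corollary 3.5 to the $(K+1)$-dimensional space of all even tubes, with $w=1$, $w_1=s^2$ and $w_2=0$. Letting $\eta\to0$ gives $|s|^{p-2}\in\mathbb P$ for every $s\in\mathbb P$. Hence $\Phi_h$ is convex.

Finally, let $N=2K+1$ and $p<N-1$. We adapt the cosine test of [11, 12]. Choose an odd $j$ with $j-4<p-1<j-2$, so that $3\le j\le N$. The tube $c_1$ has no zero entry, and we may define

$$q(\alpha)=\big\langle\operatorname{sign}(c_1)|c_1|^\alpha,c_j\big\rangle=1+2\sum_{l=1}^K\cos\frac{jl\pi}N\Big(\cos\frac{l\pi}N\Big)^\alpha .$$

For an odd positive integer $\alpha<j$, the tube $c_1^\alpha$ involves only odd frequencies $k\le\alpha$. The numbers $j\pm k$ are even and lie in $(0,2N)$, so they are not multiples of $N$. Hence $q$ vanishes at $1,3,\dots,j-2$.

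The coefficients of $q$ change sign at most $(j-1)/2$ times, since $\cos j\theta$ has that many zeros in $(0,\pi/2)$. By Descartes' rule for exponential sums, the listed zeros are simple and there are no others. Since $q(\alpha)\to1$ as $\alpha\to\infty$, we get $q(p-1)<0$. Lemma 2.2(a), applied to $(c_1,\dots,c_1)$, shows that $\Phi_h$ is not convex. $\square$

## 4 Extensions

We now allow tensors of arbitrary order and shape, and turn to the model and algorithm of [4, Section 3.2].

### 4.1 The nuclear log-sum penalty

The nuclear log-sum regularizer $\lambda\|\cdot\|_{\mathrm{NLSP}}$ is $\Phi_\phi$ with $\phi(t)=\lambda\log(1+|t|/\varepsilon)$.

**Proposition 4.1.** *Suppose $N\ge3$, or $N=2$ and $r\ge2$. Then $\lambda\|\mathcal X\|_{\mathrm{NLSP}}+\nu\|\mathcal X\|_F^2$ is nonconvex for all $\lambda,\varepsilon>0$ and $\nu\ge0$. The same holds with the $\ell_1$ norm of the core in place of $\|\cdot\|_{\mathrm{NLSP}}$.*

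*Proof.* Let $h=\phi+\nu t^2$. If $N\ge3$, take every tube equal to $s=N\delta_0-1\in\mathbb P$. Then

$$\langle h'(s),c_0\rangle=\phi'(N-1)-(N-1)\phi'(1)<0.$$

If $N=2$, take $s_1=(3,-1)$ and $s_i=(1,1)$ for $i\ge2$. Then

$$\langle h'(s_1)-h'(s_2),c_0\rangle=\phi'(3)-3\phi'(1)<0.$$

Both inequalities also hold for $\phi(t)=\lambda|t|$. Apply Lemma 2.2(a). $\square$

### 4.2 The proximity operator

Let $P=\operatorname{prox}_\phi$ be a scalar proximity operator. For a t-SVD $\mathcal Z=\mathcal U*\operatorname{diag}(\mathbf s)*\mathcal V^*$, *entrywise thresholding* returns

$$\mathcal T(\mathcal Z)=\mathcal U*\operatorname{diag}(P(\mathbf s))*\mathcal V^*.$$

In [4] this tensor is taken as the solution of

$$\min_{\mathcal X}\ \Phi_\phi(\mathcal X)+\tfrac12\|\mathcal X-\mathcal Z\|_F^2.\tag{7}$$

That derivation omits the constraint that a core lies in $\mathbb K$. The next theorem shows exactly when the constraint can be dropped.

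**Theorem 4.2.** *Let $\phi:\mathbb R\to\mathbb R$ be even and nondecreasing on $[0,\infty)$. Suppose $h=\phi+t^2/2$ is strongly convex, and let $h^*$ be its convex conjugate.*

*(a) A global solution of (7) is $\mathcal U*\operatorname{diag}(\mathbf y)*\mathcal V^*$, where $\mathbf y$ solves the strongly convex, linearly constrained problem*

$$\min_{\mathbf y\in\mathbb K}\ J(\mathbf y)=\sum_{i,x}\phi(y_i(x))+\tfrac12\|\mathbf y-\mathbf s\|^2.$$

*(b) The tensor $\mathcal T(\mathcal Z)$ solves (7) for every $\mathcal Z$ if and only if $\Phi_{h^*}$ is convex.*

*(c) For $r\ge2$ and $N\ge4$, this happens if and only if $\phi(t)=\phi(0)+\nu t^2$ with $\nu\ge0$. For the log-sum penalty, it fails whenever $r\ge2$ and $N\ge2$.*

*Proof.* (a) By (1), the objective in (7) is at least $J(\mathbf s(\mathcal X))$. Equality holds for $\mathcal X=\mathcal U*\operatorname{diag}(\mathbf y)*\mathcal V^*$ with $\mathbf y\in\mathbb K$.

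(b) The function $h^*$ is even, convex and $C^1$, with derivative $P$. By Lemma 2.2, $\Phi_{h^*}$ is convex exactly when $P(\mathbb K)\subset\mathbb K$. In that case the unconstrained minimizer $P(\mathbf s)$ of $J$ is feasible, and (a) applies.

Conversely, let $\mathbf s$ be interior to $\mathbb K$, and suppose $\mathcal X=\mathcal T(\mathcal Z)$ solves (7). By the proof of (a), equality holds in (1), so $\langle P(\mathbf s),\mathbf s\rangle=\langle\mathbf s(\mathcal X),\mathbf s\rangle$. At each frequency, $\mathbf s(\mathcal X)$ is obtained from $P(\mathbf s)$ by taking absolute values and sorting. Since $\hat s_1(\xi)>\dots>\hat s_r(\xi)>0$, equality in the rearrangement inequality forces $P(\mathbf s)=\mathbf s(\mathcal X)\in\mathbb K$. By continuity, $P(\mathbb K)\subset\mathbb K$.

(c) If $N\ge4$, then $\kappa\ge2$. Lemma 3.7, applied to $h^*$, shows that $P'$ is nondecreasing and convex on $(0,\infty)$. It is also bounded, because $0\le P(t)\le t$. Hence $P'$ is constant, and $h^*$, $h$ and $\phi$ are quadratic. Conversely, a quadratic $\phi$ gives a linear $P$, which preserves $\mathbb K$.

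For any $N\ge2$, Lemma 3.7 requires $t-P(t)$ to be concave on $(0,\infty)$. For the log-sum penalty this function is positive and tends to $0$ at infinity, so it is not concave. $\square$

### 4.3 Tensors that LSPK-L cannot recover

Every iterate of LSPK-L has the form $\mathcal T(\mathcal Z)$, with $P$ the log-sum thresholding function. The next result allows all $\lambda,\varepsilon>0$, with any fixed rule for breaking ties in $P$.

**Theorem 4.3.** *Let $\xi\in G$ satisfy $4\xi\ne0$. Let $\mathcal X_0$ be a nonzero tensor whose Fourier slices vanish outside $\{\xi,-\xi\}$. Then there is $\delta>0$ such that $\|\mathcal T(\mathcal Z)-\mathcal X_0\|_F\ge\delta$ for all $\mathcal Z$.*

*Proof.* The scalar optimality condition gives $|t-P(t)|\le\lambda/\varepsilon$. It also gives $t=P(t)+\phi'(P(t))$ whenever $P(t)\ne0$.

Suppose $\mathcal T(\mathcal Z_k)\to\mathcal X_0$. The tuples $P(\mathbf s(\mathcal Z_k))$ are bounded, and hence so are the cores. Along a subsequence, $\mathbf s(\mathcal Z_k)\to\mathbf s\in\mathbb K$ and $P(\mathbf s(\mathcal Z_k))\to\mathbf y$.

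The numbers $|\hat y_i(\eta)|$ are the singular values of the Fourier slices of $\mathcal X_0$. Hence $y_i=b\,c_\xi$ with $b\ne0$ for some $i$, and $s_i=y_i+\phi'(y_i)$ wherever $c_\xi\ne0$. Since $s_i(0)\ge0$, we have $b>0$. At those points, therefore,

$$s_i=c_\xi\,g(|c_\xi|),\qquad g(t)=b+\frac{\lambda}{t(\varepsilon+bt)}.$$

We have $c_{3\xi}=c_\xi(4c_\xi^2-3)$, and $\langle c_\xi,c_{3\xi}\rangle=0$ because $3\xi\ne\pm\xi$. It follows that

$$\hat s_i(3\xi)=\sum_{x:\,c_\xi(x)\ne0}\Big(g(|c_\xi(x)|)-g(\sqrt3/2)\Big)\,c_\xi(x)^2\,\big(4c_\xi(x)^2-3\big).$$

Since $g$ is strictly decreasing, every term is nonpositive and the term at $x=0$ is negative. This contradicts $s_i\in\mathbb P$. $\square$

For example, $\mathcal X_0(:,:,x)=c_\xi(x)\,\mathbf a\mathbf b^T$ has tubal rank one for nonzero vectors $\mathbf a,\mathbf b$. LSPK-L cannot converge to any tensor in a neighborhood of it. This holds for all measurements, stepsizes and index sequences, even if the measurement tensor is the identity.

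**Remark 4.4.** These statements concern the penalty and the algorithm as defined in [4]. If $h$ is applied to the singular values of the Fourier slices, then every even convex $h$ gives a convex function [6], and the obstructions above do not arise.

## 5 Numerical Examples

The table lists the critical exponents of Theorem 3.2 for third-order tensors with $r\ge2$. They are not monotone in $N$.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 63 | 64 |
|---|---|---|---|---|---|---|---|---|---|
| $p_c$ | 2 | 2 | 3 | 4 | 4 | 6 | 5 | 62 | 33 |

Two failures of the triangle inequality can be checked by hand on $1\times1\times N$ tensors.

For $N=3$ and $p=1$, the tensors $(3,0,0)$ and $(1,-2,-2)$ both have core $(3,0,0)$, whose $\ell_1$ norm is $3$. Their midpoint $(2,-1,-1)$ is its own core and has $\ell_1$ norm $4$.

For $N=5$ and $p=3$, the tensors $c_1\pm0.02$ both have core $c_1+0.02$, and $\|c_1+0.02\|_3^3\approx2.1148$. Their midpoint has core $c_1$, and $\|c_1\|_3^3\approx2.1180$. In contrast, $p=3$ gives a norm for $N=4$.

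## 6 Conclusion

We determined when convexity passes from a scalar penalty to the t-SVD core. For third-order tensors, the answer covers all penalties when the tube length is even and all $\ell_p$ norms for every tube length. The nuclear log-sum objective is nonconvex for all parameter values, apart from the shapes excluded in Proposition 4.1. For $\lambda<\varepsilon^2$, its proximity operator can still be computed from one t-SVD and one convex program.

Two cases remain open. We have not classified general penalties for odd $N$. We also do not know the critical exponent when $G$ is not cyclic. There, for $r\ge2$, the condition $p\ge N$ is sufficient by [10] and Lemma 2.2, while Lemma 3.7 shows that a non-integer $p$ must satisfy $p\ge1+\sum_{j\ge3}\lfloor n_j/2\rfloor$.
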